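\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\epsilon}
\renewcommand{\hat}{\widehat}

\title{The statistical cost of Heppes' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Heppes, a probability measure on $\RR^d$ with at most $k$ atoms is determined by its projections onto any $k+1$ subspaces whose orthogonal complements meet pairwise only at the origin. Suppose that each sampled point is seen through just one of these projections. For the least favourable subspaces, we determine up to absolute constants the sample sizes needed for one-sample testing, two-sample testing and estimation, to accuracy $\eps$ in total variation. For large $k$ and small $\eps$, they are $\sqrt k/\eps^2+k/\eps$, $\sqrt k/\eps^2+(k\log k)/\eps$ and $k/\eps^2+(k\log k)/\eps$, in every dimension $d\ge2$. With any $2k$ distinct hyperplanes, the sample sizes have the same order as for direct observation.
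\end{abstract}

\keywords{Discrete tomography, Heppes theorem, Hypothesis testing, Minimax lower bounds, Support recovery}

\maketitle

\section{Introduction}

In tomography and in other problems with indirect data, a distribution has to be tested or estimated from its lower-dimensional projections. The Cram\'er--Wold theorem \cite{CW} guarantees that the projections onto all lines determine the distribution. For a distribution with $k$ atoms, R\'enyi \cite{Re} and Heppes \cite{He} showed that $k+1$ suitable projections are enough, whereas $k$ may not be. In this article we ask how much data is needed to make use of these $k+1$ projections.

Call subspaces $H_1,\dots,H_m$ of $\RR^d$ a \emph{Heppes family} if $H_i^\perp\cap H_j^\perp=\{0\}$ for $i\ne j$. Distinct hyperplanes through the origin always form such a family. We write $P_H$ for the image of $P$ under the orthogonal projection $\pi_H$ onto $H$, and $\cP_k$ for the set of probability measures on $\RR^d$ supported on at most $k$ points. As a basis for testing and learning from projections, Fraiman, Moreno and Ransford proved the following quantitative form of Heppes' theorem \cite[Theorem~2.1]{FMR}.

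\begin{theorem}\label{T:FMR}
If $H_1,\dots,H_{k+1}$ is a Heppes family, $Q\in\cP_k$, and $P$ is any Borel probability measure on $\RR^d$, then
\[
d_{TV}(P,Q)\le\sum_{j=1}^{k+1}d_{TV}(P_{H_j},Q_{H_j}).
\]
\end{theorem}

We study the following experiment. To make a \emph{projected observation} of $P$, the statistician chooses an index $j$, possibly at random and in the light of earlier observations. A new point $X\sim P$ is then drawn independently, and only $\pi_{H_j}(X)$ is revealed. Thus each point is seen once. (Two projections of the same point would determine it, and nothing would be lost.)

We consider three problems, each to be solved with error probability at most $1/3$.
\begin{description}
\item[One-sample problem] Given $Q\in\cP_k$ and projected observations of an arbitrary $P$, decide between $P=Q$ and $d_{TV}(P,Q)\ge\eps$.
\item[Two-sample problem] Make the same decision from projected observations of two unknown measures $P,Q\in\cP_k$.
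\item[Estimation] From projected observations of an unknown $Q\in\cP_k$, find $\hat Q$ with $d_{TV}(\hat Q,Q)\le\eps$.
\end{description}
For a given family of subspaces, let $n_{\rm one}$, $n_{\rm two}$ and $n_{\rm est}$ be the least numbers of observations that suffice in the worst case.

A direct use of Theorem~\ref{T:FMR} requires each projection to accuracy about $\eps/k$, and gives $n_{\rm est}=O(k^4/\eps^2)$. The inequality itself leaves no room for improvement: equality can hold with all $k+1$ terms equal and positive (see \S\ref{S:polygon}). Its statistical consequences, however, can be improved considerably. Our main result says exactly how far.

\begin{theorem}\label{T:main}
There are absolute constants $c,C,k_0,\eps_0>0$ such that the following holds for $d\ge2$, $k\ge k_0$ and $0<\eps\le\eps_0$. For every Heppes family of $k+1$ subspaces of $\RR^d$,
\begin{align*}
n_{\rm one}&\le C\Bigl(\frac{\sqrt k}{\eps^2}+\frac k\eps\Bigr),\\
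n_{\rm two}&\le C\Bigl(\frac{\sqrt k}{\eps^2}+\frac{k\log k}\eps\Bigr),\\
n_{\rm est}&\le C\Bigl(\frac{k}{\eps^2}+\frac{k\log k}\eps\Bigr).
\end{align*}
There is a Heppes family of $k+1$ hyperplanes in $\RR^d$ for which all three reverse inequalities hold, with $c$ in place of $C$.
\end{theorem}

The lower bounds allow adaptive choice of the indices, while the upper bounds use independent uniform indices. For fixed $\eps$, the three sample sizes are of order $k$, $k\log k$ and $k\log k$, against $\sqrt k$, $k^{2/3}$ and $k$ for direct observation. In particular, comparing two distributions becomes as hard as estimating them. On the other hand, estimation suffers no loss of order once $\eps\le1/\log k$.

These losses occur because the number of projections is barely sufficient. We show that the term $(k\log k)/\eps$ can persist with up to $k+k^{1/4}$ hyperplanes (Theorem~\ref{T:lower}), and that all the losses disappear with any $2k$ distinct hyperplanes (Theorem~\ref{T:2k}).

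Most earlier work on Heppes-type theorems assumes that the projections are known exactly. Matou\v sek, P\v r\'\i v\v etiv\'y and \v Skovro\v n \cite{MPS}, and Lester and S\o rensen \cite{LS}, study how few generic directions distinguish finite sets. Tanguy, Flamary and Delon \cite{TFD} treat a fixed measure and random projections. On the statistical side, the closest work that we know of is that of Fotakis, Kalavasis, Kontonis and Tzamos \cite{FKKT}. They estimate a distribution on a \emph{known} set of $k$ labels from the cells of a random partition. If the partition retains a fraction $\alpha$ of the total variation distance, they use $k/(\alpha\eps)^2$ observations, up to logarithmic factors. See also \cite{ACT} for inference on a known alphabet under general information constraints.

In our setting, the case of a known support turns out to be easy. The main difficulty is to find the atoms, since a completely wrong set of $k$ points may be compatible with all but a fraction about $1/k$ of the observations.

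The lower bounds are proved in Section~\ref{S:lower}. In Section~\ref{S:support} we show how to recover the support from an optimal number of observations. Section~\ref{S:testing} applies this to testing and estimation. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

\section{Lower bounds}\label{S:lower}

\subsection{Notation and background}

Fix a Heppes family $H_1,\dots,H_m$. A \emph{flat} is a set $x+H_j^\perp$, labelled by its index $j$. A projected observation is the same thing as a flat through the sampled point. Every point lies on exactly $m$ flats, and two distinct points lie on at most one common flat. Equivalently, two distinct flats share at most one point. We abbreviate $Q(\{x\})$ to $Q(x)$, and write $U_B$ for the uniform distribution on a finite set $B$.

We shall use the known sample sizes for direct observation. The first is due to Paninski \cite{Pa} and Valiant and Valiant \cite{VV}, and the second to Chan, Diakonikolas, Valiant and Valiant \cite{CDVV}. The third is classical; see \cite{Ca}.

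\begin{theorem}\label{T:direct}
For directly observed distributions on a known set of $k\ge k_0$ points, and for $\eps\le\eps_0$, the worst-case sample sizes for the one-sample problem, the two-sample problem and estimation are, up to absolute constants,
\[
\frac{\sqrt k}{\eps^2},\qquad
\frac{\sqrt k}{\eps^2}+\frac{k^{2/3}}{\eps^{4/3}},\qquad
\frac k{\eps^2}.
\]
The error probability may be reduced to any fixed positive number at the cost of a constant factor.
\end{theorem}

Projected observations can be simulated from direct ones, so these three quantities are lower bounds for every family of subspaces.

\subsection{The regular polygon}\label{S:polygon}

We start from the classical example of non-uniqueness, the alternate vertices of a regular polygon \cite{Re}. Identify a plane in $\RR^d$ with $\mathbb C$, let $\zeta:=e^{\pi\sqrt{-1}/m}$, and put
\[
E:=\{\zeta^{2a}:a\in\ZZ_m\},\qquad O:=\{\zeta^{2b+1}:b\in\ZZ_m\}.
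\]
The direction of the chord from $\zeta^{2a}$ to $\zeta^{2b+1}$ depends only on $a+b$ modulo $m$, and different residues give different directions. Let $H_j$ be the hyperplane orthogonal to the chords with $a+b\equiv j$. We call $H_1,\dots,H_m$ the \emph{polygonal family}.

For each $j$, these chords lie on $m$ distinct flats and form a perfect matching between $E$ and $O$. Hence $U_E$ and $U_O$ have the same projection onto every $H_j$.

If $m=k+1$, $P=U_O$ and $Q=U_{E\setminus\{1\}}$, then $d_{TV}(P,Q)=1$, while $d_{TV}(P_{H_j},Q_{H_j})=1/(k+1)$ for every $j$. This is the case of equality in Theorem~\ref{T:FMR} mentioned in the introduction.

\subsection{Deleting vertices at random}

If the deleted vertices are unknown, then they are hidden among the vertices that happen not to have been sampled. This produces a logarithm, as in the coupon collector's problem.

We add a fourth problem, \emph{support recovery}: from projected observations of $Q\in\cP_k$, find a subset $T$ of the support of $Q$ with $Q(T)\ge1-\eps$. Let $n_{\rm supp}$ be the corresponding sample size.

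\begin{theorem}\label{T:lower}
Let $k\ge k_0$, $k+1\le m\le k+k^{1/4}$ and $0<\eps\le1/4$. For the polygonal family of $m$ hyperplanes,
\[
n_{\rm one}\ge\frac{c\,m}{(m-k)\eps}
\qquad\text{and}\qquad
\min(n_{\rm two},n_{\rm est},n_{\rm supp})\ge\frac{c\,k\log k}{\eps}.
\]
\end{theorem}

\begin{proof}
Put $\sigma:=m-k+1$ and $\alpha:=3\eps$, and fix a point $z$ lying on none of the flats through $E$. For a set $B$ of $\sigma$ vertices, define
\[
Q_B:=\begin{cases}
(1-\alpha)\delta_z+\alpha U_{E\setminus B},&\text{if }B\subset E,\\
(1-\alpha)\delta_z+\alpha U_{O\setminus B},&\text{if }B\subset O.
\end{cases}
\]
Then $Q_B\in\cP_k$, and $d_{TV}(Q_B,Q_{B'})=3\eps$ whenever $B\subset E$ and $B'\subset O$.

Let $R:=(1-\alpha)\delta_z+\alpha U_E$. For every $j$, the measure $(Q_B)_{H_j}$ has a density $\ell_B$ with respect to $R_{H_j}$. It equals $1$ on the flat through $z$, equals $0$ on the $\sigma$ chords meeting $B$, and equals $m/(m-\sigma)$ on the other chords. In particular, $d_{TV}((Q_B)_{H_j},R_{H_j})=\alpha\sigma/m$.

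Fix $B\subset E$ and $B'\subset O$. Coupling the observations one at a time, we see that the laws of $n$ observations of $Q_B$ and of $Q_{B'}$ are at distance at most $2n\alpha\sigma/m$, however the indices are chosen. A test requires this distance to be at least $1/3$. Since $\sigma\le2(m-k)$, the bound on $n_{\rm one}$ follows.

For the other bounds we use the second-moment method for mixtures (see \cite{IS,Pa}). Suppose that $B,B'$ are both in $E$ or both in $O$, and let $i:=|B\cap B'|$. For every $j$,
\begin{equation}\label{E:second}
\int\ell_B\ell_{B'}\,dR_{H_j}
=1+\alpha\,\frac{im-\sigma^2}{(m-\sigma)^2}\le e^{2\alpha i/m},
\end{equation}
because $(m-\sigma)^2\ge m^2/2$ for large $k$. If $B,B'$ are independent and uniform, then $\EE\binom il\le(\sigma^2/m)^l/l!$ for every $l$. Expanding $\xi^i=(1+(\xi-1))^i$, we obtain
\begin{equation}\label{E:overlap}
\EE\,\xi^{i}\le\exp(\xi\sigma^2/m)\qquad(\xi\ge1).
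\end{equation}

Let $n\le(m\log m)/(16\alpha)$ and $\xi:=e^{4n\alpha/m}\le m^{1/4}$. Consider a two-sample procedure that takes exactly $n$ observations of each measure, in any order; a procedure taking fewer can be padded. Let $\PP_0$ be the law of its record, including any randomization, when $P=Q=R$. We compare $\PP_0$ with two mixtures:
\begin{enumerate}
\item[(a)] $P=Q=Q_B$, with $B\subset E$ uniform;
\item[(b)] $P=Q_{B_1}$ and $Q=Q_{B_2}$, with $B_1\subset E$ and $B_2\subset O$ independent and uniform.
\end{enumerate}
Given the deleted sets, the likelihood ratio with respect to $\PP_0$ is the product of the densities of the successive observations. As \eqref{E:second} holds for every $j$, we may apply it conditionally at each step. Thus the second moment of the likelihood ratio of the mixture is at most $\EE\,\xi^i$ in case (a), and at most $(\EE\,\xi^{i/2})^2\le\EE\,\xi^i$ in case (b).

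Since $\sigma\le2m^{1/4}$, the bound \eqref{E:overlap} gives $\EE\,\xi^i\le\exp(4m^{-1/4})$, which tends to $1$. By the Cauchy--Schwarz inequality, both mixtures are within $1/10$ of $\PP_0$ in total variation when $k$ is large. No test can then separate (a) from (b) with error at most $1/3$.

The same computation shows that $n$ observations of $Q_B$ cannot decide whether $B$ is a uniform subset of $E$ or of $O$. An estimate of $Q_B$ to within $\eps$ would decide this, and so would a subset of its support of mass at least $1-\eps$.
\end{proof}

\begin{remark}
When $m$ is prime, the example can be realized by multivariate Bernoulli distributions, with a different Heppes family. In $\{0,1\}^{\ZZ_m\times\ZZ_m}$, let $e_a$ be the indicator of row $a$, let $o_b$ be the indicator of column $b$, and let $z=0$. Let $H_j^\perp$ be spanned by the vectors $e_a-o_{j-a}$. It consists of the arrays $(u,v)\mapsto g(u)-g(j-v)$, so it contains neither $e_a$ nor $e_a-e_{a'}$ for $a\ne a'$. If such an array also lies in $H_{j'}^\perp$ with $j'\ne j$, then $g$ has period $j-j'$, hence is constant, and the array vanishes. We therefore have a Heppes family with the incidences used in the proof.
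\end{remark}

\section{Recovering the support}\label{S:support}

\subsection{Statement and notation}

The next result matches the bound on $n_{\rm supp}$ in Theorem~\ref{T:lower}.

\begin{theorem}\label{T:support}
Let $H_1,\dots,H_m$ be a Heppes family with $m=k+1$, and let $0<\eps<1$. There is a procedure that uses at most $C(m\log m)/\eps$ projected observations of $Q\in\cP_k$, with independent uniform indices, and that returns, with probability at least $0.9$, a subset $T$ of the support of $Q$ with $Q(T)\ge1-\eps$.
\end{theorem}

The procedure finds the atoms roughly in decreasing order of mass, discarding the flats through the atoms already found. Usually a heavy atom can be recognized by the number of observed flats through it. This fails when the remaining atoms have nearly equal masses and are nearly as numerous as they can be, as in the polygonal example. That case is treated in Lemma~\ref{L:key}.

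Let $S$ be the support of $Q$. A \emph{batch of size $n$} is a Poisson number, with mean $n$, of new observations with uniform indices. The numbers $N_L$ of occurrences of the flats $L$ in a batch are independent Poisson variables with means $nQ(L)/m$.

\medskip\noindent\textbf{Candidates.}
Draw a batch of size $16m\log(100m^2)/\eps$, and let $V$ be the set of points lying on at least two distinct observed flats. At most $km$ flats meet $S$, so $|V|+1\le m^4$. An atom $x$ is missing from $V$ only if $k$ of its $m$ flats are unobserved, which has probability at most $m\exp(-nkQ(x)/m)$. Hence, with probability at least $0.99$,
\begin{equation}\label{E:V}
V\supset\{x:Q(x)\ge\eps/(16k)\}.
\end{equation}
From now on we condition on $V$ and assume \eqref{E:V}.

\medskip\noindent\textbf{States.}
A pair $(T,\tau)$ is a \emph{valid state} if $T\subset S$ and $Q(x)\le\tau$ for all $x\notin T$. We put
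\[
r:=k-|T|,\qquad S':=S\setminus T.
\]
Then $|S'|\le r$ and $Q(T)\ge1-r\tau$. We need only consider states with $r\ge1$ and $\tau\ge\eps/k$. Define weights by
\[
w(B):=Q(B\setminus T)/\tau,\qquad w_x:=w(\{x\})\le1,\qquad W:=w(S')\le r.
\]
By \eqref{E:V}, every point with $w_x\ge1/16$ belongs to $V$.

A flat is \emph{free} if it misses $T$. \emph{In the rest of this section, all sums and counts involve free flats only.} For $y\notin T$, let $f(y)$ be the number of free flats through $y$. Each point of $T$ lies on at most one flat through $y$, so
\begin{equation}\label{E:f}
f(y)\ge m-|T|=r+1.
\end{equation}
Two distinct points are \emph{neighbours} if they lie on a common free flat, and $\cN(y)$ denotes the set of neighbours of $y$. The back-projection of $w$ at $y$ is
\begin{equation}\label{E:b}
b(y):=\sum_{L\ni y}w(L)=w_yf(y)+w(\cN(y)).
\end{equation}
In particular,
\begin{equation}\label{E:bb}
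b(y)\le W\quad(y\notin S),\qquad b(y)\ge w_y\,r\quad(y\in S').
\end{equation}
Fix $\gamma:=10^{-4}$. We call the state \emph{reduced} if $b(y)\le(1+4\gamma)r$ for all $y\in V\setminus T$.

\medskip\noindent\textbf{Concentration.}
Given a parameter $\Lambda>0$, we use batches of size $\Lambda m/(r\tau)$. Then $N_L$ has mean $\Lambda w(L)/r$, so $\hat w(L):=rN_L/\Lambda$ is an unbiased estimate of $w(L)$. Let $h$ be a function on free flats with $|h|\le2$, and let $v>0$ satisfy $v\ge\sum_{h(L)\ne0}w(L)$. Bernstein's inequality for Poisson sums gives, for $0<\theta\le1$,
\begin{equation}\label{E:Bern}
\PP\Bigl(\Bigl|\sum_Lh(L)\bigl(\hat w(L)-w(L)\bigr)\Bigr|\ge\theta v\Bigr)
\le2\exp\Bigl(-\frac{\theta^2\Lambda v}{10r}\Bigr).
\end{equation}

\subsection{The nearly uniform case}

Put $\varphi(0):=0$, $\varphi(1):=1$ and $\varphi(t):=1.1$ for $t\ge2$. Given a batch, define the score
\[
\hat\Psi(Y):=\sum_L\hat w(L)\,\varphi(|L\cap Y|)-\frac r3\,|Y|.
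\]
Let $V':=\{y\in V\setminus T:f(y)\le4r\}$, and let $\hat Y$ maximize $\hat\Psi$ among the sets $Y\subset V'$ with $|Y|\le r$.

\begin{lemma}\label{L:key}
Suppose that the state is valid and reduced, that $W\ge(1-\gamma)r$, and that $\Lambda\ge C\log m$. Then $|\hat Y\cap S'|>0.6r$ with probability at least $1-e^{-c\Lambda}$.
\end{lemma}

A plain union bound over all $Y$ would require $\Lambda$ to be of order $r\log m$. Instead, we weigh the number of competitors against their expected loss of score, a familiar device in minimax theory. The point is that two competitors with a small loss must be either almost equal or almost disjoint, so there are few of them.

\begin{proof}
Since all weights are at most $1$, we have
\begin{equation}\label{E:flat}
|B|-w(B)\le|S'|-W\le\gamma r\qquad(B\subset S').
\end{equation}
Let
\[
A:=\{x\in S'\cap V':w_x\ge1/16\},\qquad s:=r-|A|.
\]
There are at most $s$ atoms in $S'\setminus A$, and each has weight at most $0.26$. Indeed, if such an atom has $w_x\ge1/16$, then $x\in V$ and $f(x)>4r$, so $w_x\le(1+4\gamma)/4$ by \eqref{E:b}. Consequently $W\le r-0.74s$. It follows that $s\le2\gamma r$ and, by \eqref{E:flat}, that $w(A)\ge(1-3\gamma)r$.

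Call $Y\subset V'$ \emph{wrong} if $|Y|\le r$ and $|Y\cap A|\le0.6r$. The set $A$ is admissible in the definition of $\hat Y$, so it suffices to show that, with the stated probability, $\hat\Psi(Y)<\hat\Psi(A)$ for all wrong $Y$.

For a wrong set $Y$, put $I:=A\cap Y$, $i:=|I|$ and $s':=r-|Y|$. Then
\begin{equation}\label{E:rest}
w(A\setminus Y)\ge(1-3\gamma)r-w(I)\ge0.39r.
\end{equation}
For $x\in A\setminus Y$, let
\begin{itemize}
\item $u_Y(x)$ be the number of flats through $x$ that miss $Y$;
\item $e_Y(x)$ be the number that contain at least two points of $Y$;
\item $a(x)$ be the number that contain another point of $A$;
\item $\nu_Y(x)$ be the number of points of $I$ that are not neighbours of $x$.
\end{itemize}
The number of neighbours of $x$ in $Y$ is at least $f(x)-u_Y(x)+e_Y(x)$ and at most $|Y|-\nu_Y(x)$. By \eqref{E:f},
\begin{equation}\label{E:count}
u_Y(x)\ge1+s'+\nu_Y(x)+e_Y(x).
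\end{equation}
Define the \emph{defect} of $Y$ by
\[
\Delta(Y):=r(s+i)+\sum_{x\in A\setminus Y}\bigl(u_Y(x)+a(x)\bigr).
\]
By \eqref{E:rest} and \eqref{E:count},
\begin{equation}\label{E:Dmin}
\Delta(Y)\ge|A\setminus Y|\ge r/3.
\end{equation}
This is where the $(k+1)$-st projection is essential.

\medskip\noindent\emph{Step 1: the expected loss of score.}
Let $\Psi:=\EE\hat\Psi$ and $h(L):=\varphi(|L\cap A|)-\varphi(|L\cap Y|)$. Then
\[
\Psi(A)-\Psi(Y)=\sum_{x\in S'}w_xG_x+\frac r3(s-s'),
\qquad G_x:=\sum_{L\ni x}h(L).
\]
We bound $G_x$ separately for three kinds of atoms.

First let $x\in S'\setminus A$. If $x\notin Y$, then $G_x\ge-|Y|\ge-r$, because $\varphi(t)\le t$, and $w_x\le0.26$. If $x\in Y$, then $f(x)\le4r$ and $w_x<1/16$, and $G_x\ge-4.4r$. In both cases $w_xG_x\ge-0.28r$.

Next let $x\in I$. On the flats through $x$ we have $h\ge-0.1$, and $h$ can be negative only on those containing another point of $Y$. Hence $G_x\ge-0.1r$.

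Finally let $x\in A\setminus Y$. By \eqref{E:count},
\begin{align*}
G_x&=u_Y(x)+0.1\,a(x)-0.1\,e_Y(x)\\
&\ge0.1\bigl(u_Y(x)+a(x)\bigr)+0.9\bigl(s'+\nu_Y(x)\bigr).
\end{align*}
As the state is reduced, \eqref{E:b} gives $w(\cN(y))\le(1+4\gamma-w_y)r$ for $y\in I$. With \eqref{E:rest}, this yields
\begin{align*}
\sum_{x\in A\setminus Y}w_x\nu_Y(x)
&\ge\sum_{y\in I}\bigl(w(A\setminus Y)-w(\cN(y))\bigr)
\ge\sum_{y\in I}\bigl(w_yr-w(I)-7\gamma r\bigr)\\
&=(r-i)\,w(I)-7\gamma ri\ \ge\ 0.4r\,w(I)-7\gamma ri.
\end{align*}

We add these bounds, using \eqref{E:rest} and the fact that $w_x\ge1/16$ on $A$:
\begin{align*}
\Psi(A)-\Psi(Y)\ge{}&\frac1{160}\sum_{x\in A\setminus Y}\bigl(u_Y(x)+a(x)\bigr)
+\Bigl(0.351-\frac13\Bigr)rs'\\
&+\Bigl(\frac13-0.28\Bigr)rs+\Bigl(\frac{0.36-0.1}{16}-7\gamma\Bigr)ri.
\end{align*}
Therefore
\begin{equation}\label{E:signal}
\Psi(A)-\Psi(Y)\ge\Delta(Y)/160.
\end{equation}

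\medskip\noindent\emph{Step 2: a single competitor.}
We count the flats through an atom $x\in S'$ on which $h\ne0$. If $x\in A\setminus Y$, there are at most $u_Y(x)+e_Y(x)+a(x)\le2u_Y(x)+a(x)$ of them. There are at most $s+i$ other atoms. For these, the count is at most $f(x)\le4r$ if $x\in Y$, and at most $|A\cup Y|\le2r$ otherwise. Hence
\[
\sum_{h(L)\ne0}w(L)\le4\Delta(Y).
\]
By \eqref{E:signal}, and by \eqref{E:Bern} with $v=4\Delta(Y)$ and $\theta=1/640$,
\begin{equation}\label{E:single}
\PP\bigl(\hat\Psi(Y)\ge\hat\Psi(A)\bigr)\le2\exp\bigl(-c\Lambda\Delta(Y)/r\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the number of competitors.}
Let $D\ge1$ be an integer. We claim that at most $m^{56D}$ wrong sets have defect at most $Dr$.

Let $Y,Y'$ be two such sets, and put $t:=|Y\cap Y'|$ and $B:=A\setminus(Y\cup Y')$. Let $M$ be the number of flats that meet each of $Y$, $Y'$ and $B$ and contain only one point of $A$. Each $x\in B$ lies on at least $r-u_Y(x)-u_{Y'}(x)-a(x)$ of these flats, and $|B|\ge r-s-|A\cap Y|-|A\cap Y'|$. Thus
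\[
M\ge r^2-\Delta(Y)-\Delta(Y')\ge r^2-2Dr.
\]
On the other hand, each of these flats either joins a point of $Y\cap Y'$ to a point of $B$, or joins a point of $Y\setminus Y'$ to a point of $Y'\setminus Y$. Two distinct points lie on at most one flat, so
\[
M\le tr+(r-t)^2=r^2-t(r-t).
\]
Hence $t(r-t)\le2Dr$, and so
\begin{equation}\label{E:dich}
t\le4D\qquad\text{or}\qquad t\ge r-4D.
\end{equation}

By \eqref{E:dich}, two of our sets that contain the same $4D+1$ points have a symmetric difference of size at most $8D$. For each $(4D+1)$-subset of $V$ contained in one of our sets, choose one such set as a representative. Each of our sets then either has at most $4D$ points, or differs from a representative in at most $8D$ points. Their number is therefore at most
\[
(|V|+1)^{4D}+(|V|+1)^{12D+1}\le m^{56D},
\]
as claimed.

\medskip
To finish, group the wrong sets according to $D=\lceil\Delta(Y)/r\rceil$. By \eqref{E:Dmin}, we have $\Delta(Y)/r\ge D/3$. By \eqref{E:single} and Step~3, the probability that some wrong set scores at least as well as $A$ is at most
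\[
\sum_{D\ge1}2m^{56D}e^{-c\Lambda D/3}.
\]
Since $\Lambda\ge C\log m$, this gives the required bound.
\end{proof}

\subsection{The algorithm}

For $y\notin T$, let $b^*(y)$ be the sum of $w(L)$ over the free flats $L\ni y$ that miss $\hat Y\setminus\{y\}$. Let $\hat b$ and $\hat b^*$ be obtained from $b$ and $b^*$ by replacing $w$ by $\hat w$. Put $\eta:=\gamma/32$, and let $C_1$ be a large absolute constant.

Start from the valid state $(T,\tau)=(\emptyset,1)$. As long as $\rho:=r\tau$ exceeds $\eps$, set $\Lambda:=C_1\sqrt{\rho/\eps}\,\log m$ and perform the following \emph{round}.
\begin{enumerate}
\item Draw a batch, and add to $T$ every $y\in V\setminus T$ with $\hat b(y)\ge(1+\gamma)r$. If at least $\gamma r$ points were added, end the round. Otherwise continue with the updated state and the same $\Lambda$.
\item Draw a second batch and compute $\hat Y$.
\item Draw a third batch, and use it to compute
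\begin{align*}
T_1&:=\{y\in V\setminus T:\hat b(y)\ge(1-\gamma/2)r\text{ and }\hat b^*(y)\ge r/2\},\\
T_2&:=\{y\in V\setminus T:\hat b(y)\ge(1-2\eta)r\}.
\end{align*}
\item If $|T_1|\ge r/2$, add $T_1$ to $T$. Otherwise add $T_2$ to $T$ and replace $\tau$ by $(1-\eta)\tau$.
\end{enumerate}
When $r\tau\le\eps$, return $T$.

\begin{lemma}\label{L:round}
Every round reduces $r\tau$ to at most $(1-\eta)\rho$. A round that starts in a valid state ends in a valid state with probability at least $1-e^{-c\Lambda}$.
\end{lemma}

\begin{proof}
The first assertion is clear from the description of a round.

Call an estimate $\hat\beta$ of $\beta$ \emph{accurate} if $|\hat\beta-\beta|<\eta r$, or if both numbers exceed $2r$. Apply \eqref{E:Bern} with $v=\max(r,\beta)$ and $\theta=\eta/3$, conditionally on the earlier batches. It shows that each value $\hat b(y)$ or $\hat b^*(y)$ is accurate, except with probability $2e^{-c\Lambda}$. At most $3m^4$ such values are used, so we may assume that all of them are accurate. We may also assume that the conclusion of Lemma~\ref{L:key} holds whenever its hypotheses do.

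By \eqref{E:bb}, only atoms are added in (1). Every remaining candidate has $b(y)\le(1+2\gamma)r$, and enlarging $T$ cannot increase $b(y)$. If the round continues, then $r$ has been multiplied by more than $1-\gamma$, so the new state is valid and reduced. We now work in this state.

We first check that $T_1\subset S$. Let $y\notin S$. If $W<(1-\gamma)r$, then $y$ fails the first condition defining $T_1$, by \eqref{E:bb}. Otherwise Lemma~\ref{L:key} applies. Then $b^*(y)\le w(S'\setminus\hat Y)\le0.4r$, so $y$ fails the second condition.

Next we show that
\begin{equation}\label{E:progress}
W\ge(1-\gamma/8)r\quad\Longrightarrow\quad|T_1|\ge r/2.
\end{equation}
Under this hypothesis, at least $r/2$ atoms $y$ have $w_y\ge1-\gamma/4$. Such an atom lies in $V$, and satisfies the first condition by \eqref{E:bb}. As the state is reduced, $w(\cN(y))\le5\gamma r$, so by \eqref{E:flat} the atom has at most $6\gamma r$ neighbours in $S'$. By Lemma~\ref{L:key}, $|\hat Y\setminus S'|\le0.4r$. Hence
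\[
b^*(y)\ge w_y\bigl(r-0.4r-6\gamma r\bigr)\ge0.59r,
\]
and $y\in T_1$. This proves \eqref{E:progress}.

If $|T_1|\ge r/2$, then the final state is valid because $T_1\subset S$. Otherwise $W<(1-4\eta)r$, by \eqref{E:progress}. Then \eqref{E:bb} shows that $T_2\subset S$, and that $T_2$ contains every atom with $w_y\ge1-\eta$. So the final state is again valid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:support}]
The successive values of $\rho$ exceed $\eps$, and each is at most $1-\eta$ times the previous one. Hence, for each integer $l\ge0$, at most one round starts with
\[
(1-\eta)^{-l}<\rho/\eps\le(1-\eta)^{-l-1}.
\]
By Lemma~\ref{L:round}, the probability of ever reaching an invalid state is at most
\[
\sum_{l\ge0}\exp\bigl(-cC_1(1-\eta)^{-l/2}\log m\bigr)\le0.01,
\]
if $C_1$ is large enough. In a valid final state, $T\subset S$ and $Q(T)\ge1-\eps$.

The batches in a round have total size at most $5\Lambda m/\rho=5C_1m\log m/\sqrt{\eps\rho}$. Summing the geometric series and including the initial batch, we find that the total size never exceeds $n_*:=C(m\log m)/\eps$. Realize the batches as consecutive time intervals of a Poisson process of rate $1$. By Markov's inequality, more than $100n_*$ observations are requested with probability at most $0.01$, and in that case we abandon the procedure. Including the possible failure of \eqref{E:V}, the total error probability is at most $0.03$.
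\end{proof}

\section{Testing and estimation}\label{S:testing}

\subsection{When the support is almost known}

Let $T$ be a finite set. Make a projected observation of $P$ with a uniform index, and return a uniformly chosen point of $T$ on the observed flat. If there is no such point, return the symbol $*$. Denote the law of the result by $K_TP$.

The next lemma shows that, on a known support, the factor $k+1$ lost in Theorem~\ref{T:FMR} by a random projection can be replaced by $2$.

\begin{lemma}\label{L:kernel}
For a Heppes family of $m$ subspaces, a set $T$ with $1\le|T|\le m$, and any Borel probability measures $P,Q$,
\[
d_{TV}(K_TP,K_TQ)\ge\tfrac12\,d_{TV}(P,Q)-2P(T^c)-2Q(T^c).
\]
\end{lemma}

\begin{proof}
Suppose first that $P$ and $Q$ are supported on $T$. Distinct points $x,y\in T$ share at most one flat, and that flat contains at least two points of $T$. Hence $x$ is sent to $y$ with probability at most $1/(2m)$.

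Let $T_+:=\{x\in T:P(x)>Q(x)\}$ and $T_-:=T\setminus T_+$. Then
\[
(K_TP-K_TQ)(T_+)\ge d_{TV}(P,Q)\Bigl(1-\frac{|T_-|}{2m}-\frac{|T_+|}{2m}\Bigr)
\ge\tfrac12\,d_{TV}(P,Q).
\]

In general, move the mass outside $T$ to a fixed point of $T$. This changes $P$ and $K_TP$ by at most $P(T^c)$ in total variation, and likewise for $Q$.
\end{proof}

\subsection{The case of $k+1$ subspaces}\label{S:proofmain}

\begin{proof}[Proof of Theorem~\ref{T:main}]
The lower bounds follow from Theorems~\ref{T:direct} and~\ref{T:lower}. We prove the upper bounds.

\smallskip\noindent\emph{One-sample problem.}
Let $S$ be the support of $Q$. First draw $Cm/\eps$ observations of $K_SP$, and reject if $*$ appears. This never happens when $P=Q$. Every point outside $S$ lies on a flat that misses $S$, so $K_SP(*)\ge P(S^c)/m$. Thus alternatives with $P(S^c)\ge\eps/8$ are rejected with probability at least $0.9$.

For the other alternatives, Lemma~\ref{L:kernel} gives $d_{TV}(K_SP,K_SQ)\ge\eps/4$. Since $K_SQ$ is known, Theorem~\ref{T:direct} provides a test using $C\sqrt k/\eps^2$ further observations.

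\smallskip\noindent\emph{Two-sample problem.}
Apply Theorem~\ref{T:support} to $P$ and to $Q$ with accuracy $\eps/16$, and let $T$ be the union of the two sets obtained. Suppose that both applications succeed. If $|T|>k$, then the supports differ, and we reject.

Otherwise, under the alternative, $d_{TV}(K_TP,K_TQ)\ge\eps/4$ by Lemma~\ref{L:kernel}. We apply the two-sample test of Theorem~\ref{T:direct} on $T\cup\{*\}$, with error probability $0.1$. The total error probability is at most $0.3$. The stated sample size follows from
\[
\frac{k^{2/3}}{\eps^{4/3}}
\le\Bigl(\frac k\eps\Bigr)^{2/3}\Bigl(\frac{\sqrt k}{\eps^2}\Bigr)^{1/3}
\le\frac k\eps+\frac{\sqrt k}{\eps^2}.
\]

\smallskip\noindent\emph{Estimation.}
With probability at least $0.9$, Theorem~\ref{T:support} gives a set $T$ with
\begin{equation}\label{E:T}
|T|\le m\qquad\text{and}\qquad Q(T^c)\le\eps/16.
\end{equation}
The empirical distribution $\hat R$ of $Cm/\eps^2$ new observations of $K_TQ$ is within $\eps/16$ of $K_TQ$, with probability at least $0.9$. Let $\hat Q$ minimize $d_{TV}(K_T\hat Q,\hat R)$ among probability measures on $T$.

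Some measure on $T$ is within $\eps/16$ of $Q$, so the minimum is at most $\eps/8$. Hence $d_{TV}(K_T\hat Q,K_TQ)\le3\eps/16$, and Lemma~\ref{L:kernel} gives $d_{TV}(\hat Q,Q)\le5\eps/8$.
\end{proof}

\subsection{The case of $2k$ hyperplanes}

\begin{theorem}\label{T:2k}
Let $d\ge2$, $k\ge k_0$ and $0<\eps\le\eps_0$. For every family of $m=2k$ distinct hyperplanes through the origin of $\RR^d$, the numbers $n_{\rm one}$, $n_{\rm two}$ and $n_{\rm est}$ agree, up to absolute constants, with the three sample sizes in Theorem~\ref{T:direct}.
\end{theorem}

We use the Szemer\'edi--Trotter theorem \cite{ST}: given $N$ lines and $t\ge2$, at most $C(N^2/t^3+N/t)$ points lie on $t$ or more of the lines. The theorem is stated for the plane, and extends to $\RR^d$ by a generic projection.

\begin{proof}
Only the upper bounds need proof. Let $S$ be the support of $Q$.

For the tests, we adapt the proof of Theorem~\ref{T:FMR} given in \cite{FMR}. The measure $P-Q$ is non-negative on $B:=\{x:P(x)\ge Q(x)\}$, and its mass there is $d_{TV}(P,Q)$. Let $B_j$ be the set of $x\in B$ whose flat of index $j$ misses $S\setminus\{x\}$. Then $Q(B_j+H_j^\perp)=Q(B_j)$, and so $d_{TV}(P_{H_j},Q_{H_j})\ge(P-Q)(B_j)$. Each point of $B$ belongs to at least $m-k$ of the sets $B_j$. Therefore
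\[
\frac1m\sum_{j=1}^md_{TV}(P_{H_j},Q_{H_j})\ge\frac12\,d_{TV}(P,Q).
\]
No term of the sum exceeds $d_{TV}(P,Q)$, so at least a third of the terms are at least $d_{TV}(P,Q)/4$.

Choose six indices independently and uniformly. For each, apply the appropriate test of Theorem~\ref{T:direct} to the projected measures, with accuracy $\eps/4$ and error probability $1/30$. Reject if any of these tests rejects. In the one-sample problem, we first merge all values outside $\pi_{H_j}(S)$, which does not change the distance. In the two-sample problem, we give the observed values distinct random labels from $\{1,\dots,2k\}$ as they appear. The error probability is at most $6/30$ under the null hypothesis, and at most $(2/3)^6+1/30$ under the alternative.

For estimation, the argument in \S\ref{S:proofmain} shows that it suffices to find, with probability at least $0.9$, a set satisfying \eqref{E:T} from $Ck/\eps$ observations. The flats are now lines, and at most $2k^2$ of them meet $S$. For $y\notin S$, let $t(y)\le k$ be the number of these lines through $y$. By the Szemer\'edi--Trotter theorem, for $2\le t\le k$ at most $Ck^4/t^3$ points have $t(y)\ge t$. Hence
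\[
\sum_{y\notin S:\ t(y)\ge2}t(y)^4\le Ck^5.
\]

Choose $q\ge4$ distinct indices uniformly at random, and make $n$ observations with each. Let $T$ be the set of points that lie on an observed line for each of the $q$ indices. A point $y\notin S$ cannot belong to $T$ if $t(y)<2$, and otherwise does so with probability at most
\[
(t(y)/m)^q\le2^{-q}(t(y)/k)^4.
\]
Thus $\EE|T\setminus S|\le C2^{-q}k\le k/20$ for a suitable absolute constant $q$. Also
\[
\EE\,Q(T^c)\le q\sum_{x\in S}Q(x)(1-Q(x))^n\le qk/n.
\]
With $n=\lceil320qk/\eps\rceil$, Markov's inequality gives \eqref{E:T} with probability at least $0.9$.
\end{proof}

\section{Conclusions}

When each sampled point is seen through a single projection, we have found the optimal worst-case sample sizes under the hypotheses of the quantitative Heppes theorem. Although a projection may retain only a fraction $1/(k+1)$ of the total variation distance, the effect on the order of the sample size is additive. It is $k/\eps$ for testing against a known distribution, and $(k\log k)/\eps$ when the support has to be found.

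Our lower bounds concern particular families of subspaces, and other families can do better. We have not tried to optimize the constants, and we make no claim that the score in Lemma~\ref{L:key} can be maximized efficiently. It would be interesting to find the sample sizes for numbers of hyperplanes between $k+k^{1/4}$ and $2k$. We also do not know whether the estimation bound in Theorem~\ref{T:2k} holds, with an absolute constant, for Heppes families of subspaces of arbitrary codimension.

\end{document}
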